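# Topological Extremal Systems and Necessary Nondomination Conditions for up to Three Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that two closed sets in $\mathbb R^n$, $n\le 3$, have opposite nonzero limiting normals at an isolated common point, unless the point is interior to one of them or one of them locally separates the other. No convexity, tangency or regularity is assumed. For problems with at most three objectives, closed data and the usual qualification conditions, this gives the multiplier rule for nondominated solutions under a purely topological assumption on the set of dominating points. In particular, the translations in the asymptotic closedness property of this set can be replaced by arbitrary continuous deformations. With four or more objectives this replacement fails, even for linear costs. In every finite dimension, we also prove the rule for continuous cone-valued structures whose value at the solution is a tree of pointed convex cones.

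**Keywords** Variational analysis · Extremal principle · Variable ordering structures · Nondominated solutions · Asymptotic closedness · Transversality

**Mathematics Subject Classification** 49J52 · 49J53 · 90C29

## 1 Introduction

The extremal principle is the nonconvex substitute for the separation theorem. In finite dimensions, it says that two closed sets which can be pulled apart by small translations have opposite normals at a common point [14]. Necessary conditions in multiobjective optimization are commonly proved by producing such translations, and the assumptions placed on preferences serve this purpose. Optimality by itself says only that two sets meet in a single point. This paper shows that in dimension at most three this already forces opposite normals, unless there is a topological obstruction.

We study the problem

$$\text{nondominate}\quad F(x)\quad\text{subject to}\quad x\in\Omega\quad\text{with respect to}\quad\mathbf D,\tag{P}$$

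where $X$ is an Asplund space, $Z=\mathbb R^n$, $F:X\rightrightarrows Z$, $\Omega\subset X$, and $\mathbf D:Z\rightrightarrows Z$ is an ordering structure with $0\in\mathbf D(z)$ for all $z$. The sets $\operatorname{gph}F$, $\Omega$ and $\operatorname{gph}\mathbf D$ are assumed closed. Put $\mathbf P(z):=z+\mathbf D(z)$. The following notion goes back to Yu [19].

**Definition 1** (Nondominated solutions) Given $(\bar x,\bar z)\in\operatorname{gph}F$ with $\bar x\in\Omega$, let
$$L:=\mathbf P^{-1}(\bar z)=\{z\in Z\mid \bar z\in z+\mathbf D(z)\}.$$
The pair $(\bar x,\bar z)$ is a *nondominated solution* of (P) if $F(\Omega)\cap L=\{\bar z\}$.

The multiplier rule asserts that there is $w^*$ with

$$0\in D^*F(\bar x,\bar z)(w^*)+N(\bar x;\Omega),\qquad 0\ne w^*\in N(\bar z;L).\tag{1}$$

Under the fixed point condition recalled in Section 2, the last inclusion implies

$$w^*\in z^*+D^*\mathbf D(\bar z,0)(z^*)\quad\text{for some }z^*\in Z.\tag{2}$$

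The rule fails when $L$ is a line and $F$ parametrizes linearly a plane crossing it, so some assumption on $\mathbf D$ is needed. The earlier work closest to ours is the following.

- Engau [12], Eichfelder and Ha [11], Bao and Mordukhovich [4], and Durea, Strugariu and Tammer [10] obtained necessary conditions for structures whose values are convex cones.
- Bao [2] removed convexity by requiring $\operatorname{gph}\mathbf D$ to be asymptotically closed in the sense of [3]. A closed set $\Xi$ is *asymptotically closed* at $\bar z$ if $\Xi+b_k\subset\Xi\setminus\{\bar z\}$ for some vectors $b_k\to0$. He also constructed an extremal system of multifunctions that needs no such assumption, found that it gives only a trivial condition, and asked whether another such system could give a meaningful one.
- Mordukhovich, Treiman and Zhu [15], and Cuong, Kruger and Thao [8, 9], allow general perturbations in place of translations. Their conclusions involve normals to the *perturbed* sets. For a merely continuous deformation, these need not be related to the normals of the original set.
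- Sets meeting at an isolated point were studied through approximating cones and tangent directions by Sussmann [18] and by Bivas, Krastanov and Ribarska [5]. Bressan [7] showed by an example in $\mathbb R^4$ that Boltyanskii cones and Clarke cones cannot be mixed in such results.

Our main result, Theorem 1, is an alternative for two arbitrary closed sets with an isolated common point in dimension $n\le3$. Apart from the case of an interior point, either the sets have opposite limiting normals, or one contains a path joining two sides of the other. It follows that at such a point the extremal principle holds for all continuous deformations, with the normal cones of the *undeformed* sets (Corollary 1).

Theorem 2 proves (1) for $n\le 3$, under the usual qualification condition, whenever $L$ can be pushed continuously into $L\setminus\{\bar z\}$ by arbitrarily small moves. For this class of structures, it answers the question of [2]. It also proves (1) when $\bar z$ is neither isolated nor interior in $L$, and both $L\setminus\{\bar z\}$ and $Z\setminus L$ are connected near $\bar z$. Theorem 3 gives conditions on the single cone $\mathbf D(\bar z)$, one of which works for every $n$. Theorem 4 shows that the bound $n\le 3$ in Theorem 2 is sharp.

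The proof of the alternative has three steps. If the sets have no opposite normals, they can be dilated independently without creating new intersections, which reduces the problem to cones. A shortest system of curves separating these cones on the sphere then isolates a convex branch of one of them. Finally, translates of this branch detect two sides of the other original set.

Section 2 collects the tools, Section 3 proves the alternative, and Section 4 treats problem (P). The space $Z$ is Euclidean, with unit sphere $\mathbb S$. Closed unit balls are denoted by $\mathbb B$, and products carry the sum norm. Cones contain the origin and need not be convex.

## 2 Tools of Variational Analysis

For a subset $G$ of a Banach space, $w\in G$ and $\varepsilon\ge0$, let
$$\hat N_\varepsilon(w;G):=\Big\{w^*\ \Big|\ \limsup_{G\ni w'\to w}\frac{\langle w^*,w'-w\rangle}{\|w'-w\|}\le\varepsilon\Big\}.$$
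The *limiting normal cone* $N(\bar w;G)$ consists of the weak$^*$ limits of sequences $w_k^*\in\hat N_{\varepsilon_k}(w_k;G)$ with $w_k\to\bar w$ and $\varepsilon_k\downarrow0$. For closed sets in Asplund spaces one may take $\varepsilon_k=0$ [14, Theorem 2.35].

For a closed set in $Z$, every limiting normal is a limit of proximal normals. These are the nonnegative multiples of vectors $y-a$, where $a$ is the unique point of the set nearest to $y$ [16, Chapter 6].

The *coderivative* of $F$ is
$$D^*F(\bar x,\bar z)(w^*):=\{x^*\mid(x^*,-w^*)\in N((\bar x,\bar z);\operatorname{gph}F)\}.$$
The normal and mixed coderivatives agree here, since $\dim Z<\infty$.

We use the two qualification conditions of [2, Theorem 1].

**(Q)** $D^*F(\bar x,\bar z)(0)\cap(-N(\bar x;\Omega))=\{0\}$, and either $\Omega$ is SNC at $\bar x$ or $F$ is PSNC at $(\bar x,\bar z)$.

**(FP)** The inclusion $-z^*\in D^*\mathbf D(\bar z,0)(z^*)$ implies $z^*=0$.

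See [14] for the SNC and PSNC properties, which are automatic when $\dim X<\infty$. Condition (Q) holds if $F$ is Lipschitz-like. The fixed point condition (FP) holds if $\mathbf D$ is constant.

We need three standard facts.

- **(F1)** If $\Omega_1,\Omega_2\subset Z$ are closed, $z\in\Omega_1\cap\Omega_2$, and $\Omega_1\cap(\Omega_2+b_k)=\emptyset$ for some $b_k\to0$, then $N(z;\Omega_1)\cap(-N(z;\Omega_2))\neq\{0\}$ [14, Theorem 2.8].
- **(F2)** Under (Q), if $(0,-w^*)\in N((\bar x,\bar z);\operatorname{gph}F\cap(\Omega\times Z))$, then $0\in D^*F(\bar x,\bar z)(w^*)+N(\bar x;\Omega)$ [14, Proposition 3.12].
- **(F3)** Under (FP), every $w^*\in N(\bar z;L)$ satisfies (2). Moreover, $\operatorname{dist}(z,L)\le\kappa\operatorname{dist}(\bar z,\mathbf P(z))$ for some $\kappa>0$ and all $z$ near $\bar z$ [16, Theorems 6.14 and 9.43].

Let $(M,d)$ be a complete metric space and $c>0$. We call a Lipschitz map $\varphi:M\to Z$ *$c$-steep* at $m$ if
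$$\limsup_{m'\to m}\frac{\langle p,\varphi(m')-\varphi(m)\rangle}{d(m',m)}>c\qquad\text{for every }p\in\mathbb S.$$
The next lemma is a form of the known slope criterion for openness; see [13].

**Lemma 1** (Covering) *Let $m_0\in M$ and $v\in Z$. If $\varphi$ is $c$-steep at every point of the closed ball with center $m_0$ and radius $\|v-\varphi(m_0)\|/c$, then $\varphi(m)=v$ for some $m$ in this ball.*

*Proof* Put $g:=\|v-\varphi(\cdot)\|$. Ekeland's principle gives a point $m$ that satisfies $g(m)+c\,d(m,m_0)\le g(m_0)$ and minimizes $g+c\,d(\cdot,m)$. Suppose that $g(m)>0$, and let $p:=(v-\varphi(m))/g(m)$. Then
$$g(m')=g(m)-\langle p,\varphi(m')-\varphi(m)\rangle+o(d(m',m)),$$
so steepness contradicts minimality. □

**Lemma 2** (Stability of crossings) *Let $B\subset Z$ be closed and let $U$ be an open ball.*

(i) *Let $\gamma:[0,1]\to U$ be a path whose endpoints lie in different components of $U\setminus B$. If a continuous map $g:B\cap\operatorname{cl}U\to Z$ is uniformly close enough to the identity, then its image meets every path uniformly close enough to $\gamma$.*

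(ii) *If $\bar z\in U\cap\operatorname{int}B$, then the images of all continuous maps $g:B\cap\operatorname{cl}U\to Z$ close enough to the identity contain a fixed neighborhood of $\bar z$.*

*Proof* For (i), use Tietze's theorem to extend $g$ to $\operatorname{cl}U$ without increasing its distance from the identity. Let $V$ be the component containing $\gamma(0)$, and let $\tilde\gamma$ be the nearby path. The Brouwer degrees satisfy $\deg(g,V,\tilde\gamma(0))=1$ and $\deg(g,V,\tilde\gamma(1))=0$. Hence $\tilde\gamma$ meets $g(\partial V)$. Since $\partial V\subset B\cup\partial U$ and $\tilde\gamma$ misses $g(\partial U)$, assertion (i) follows.

For (ii), take a small ball $V\subset B\cap U$ about $\bar z$. Then $\deg(g,V,z)=1$ for all $z$ in the concentric ball of half the radius. □

## 3 Extremal Systems at Isolated Common Points

The image $F(\Omega)$ need not be closed, and its normals need not come from points near $\bar x$. We therefore work with sets lying over $Z$.

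For $i=1,2$, let $X_i$ be a Banach space, let $G_i\subset X_i\times Z$ be a closed set containing the origin, and let $f_i:G_i\to Z$ be the projection. When $X_i=\{0\}$, we regard $G_i$ as a subset of $Z$. In Propositions 1–3 we assume:

**(I)** If $w_i\in G_i$ are near the origin and $f_1(w_1)=f_2(w_2)$, then $f_1(w_1)=f_2(w_2)=0$.

**(T)** There is no $p\ne0$ with $(0,p)\in N(0;G_1)$ and $(0,-p)\in N(0;G_2)$.

We first put (T) in a uniform form. Let $\Sigma_i$ be the set of limits of unit vectors $p_k$ such that $(0,p_k)\in\hat N_{\varepsilon_k}(w_k;G_i)$ for some $w_k\to0$ and $\varepsilon_k\downarrow0$. These sets are compact, and (T) gives $\Sigma_1\cap(-\Sigma_2)=\emptyset$. Choose closed cones $K_i$ with $\Sigma_i\subset\operatorname{int}K_i$ and $K_1\cap(-K_2)=\{0\}$.

There are $c\in(0,1)$ and $\delta>0$ such that

$$\limsup_{G_i\ni w'\to w}\frac{\langle p,f_i(w')-f_i(w)\rangle}{\|w'-w\|}>c\qquad\text{for }w\in G_i\cap\delta\mathbb B,\ p\in\mathbb S\setminus K_i.\tag{3}$$

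Otherwise, unit vectors outside $K_i$ would accumulate at a point of $\Sigma_i$. Decreasing $c$, we also have

$$\operatorname{dist}(-p,K_i)>c\qquad\text{for }p\in K_j\cap\mathbb S,\ j\ne i.\tag{4}$$

For $\lambda>0$, give $G_1\times G_2$ the metric $\lambda\|w_1-w_1'\|+\|w_2-w_2'\|$ and put
$$\varphi_\lambda(w_1,w_2):=\lambda f_1(w_1)-f_2(w_2).$$
Every unit vector $p$ satisfies $p\notin K_1$ or $-p\notin K_2$. By (3), $\varphi_\lambda$ is therefore $c$-steep wherever $\|w_1\|,\|w_2\|\le\delta$. The constant $c$ does not depend on $\lambda$.

By a diagonal argument, fix $t_k\downarrow0$ such that, for each $R\in\mathbb N$, the sets $t_k^{-1}f_i(G_i\cap Rt_k\mathbb B)$ converge in the Hausdorff distance to compact sets $T_i^R$. Define the closed cones
$$H_i:=\operatorname{cl}\bigcup_{R\in\mathbb N,\ \lambda>0}\lambda T_i^R.$$
If $w_k\in G_i$ and $\|w_k\|=O(t_k)$, then every cluster point of $f_i(w_k)/t_k$ lies in $H_i$.

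**Proposition 1** (Reduction to cones) *In every dimension $n$, the following hold.*

(i) *For each $\lambda>0$ there is $\delta_\lambda>0$ such that*
$$\|\lambda f_1(w_1)-f_2(w_2)\|\ge c\big(\lambda\|f_1(w_1)\|+\|f_2(w_2)\|\big)\qquad\text{for }w_i\in G_i\cap\delta_\lambda\mathbb B.\tag{5}$$

(ii) *$H_1\cap H_2=\{0\}$ and $H_1-H_2=Z$.*

(iii) *$N(a;H_i)\subset K_i$ for every $a\in H_i$.*

*Proof* (i) Call $\lambda$ good if $f_1(w_1)=f_2(w_2)=0$ at all zeros of $\varphi_\lambda$ near the origin. Let $\lambda$ be good and let $(w_1,w_2)$ be small. Lemma 1 gives a zero of $\varphi_\lambda$ within distance $\|\varphi_\lambda(w_1,w_2)\|/c$ of $(w_1,w_2)$. Both projections vanish at this zero, so (5) holds.

In turn, (5) implies that every $\lambda'$ with $|\lambda'-\lambda|<c\lambda$ is good. Indeed, at a small zero of $\varphi_{\lambda'}$ it gives $|\lambda-\lambda'|\,\|f_1(w_1)\|\ge c\lambda\|f_1(w_1)\|$. The number $1$ is good by (I), and any $\lambda>0$ is reached from it in finitely many such steps.

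(ii) Apply (5) with the ratio $\lambda/\lambda'$, divide by $t_k$ and pass to the limit. This gives $\|a-b\|\ge c(\|a\|+\|b\|)$ for $a\in\lambda T_1^R$ and $b\in\lambda'T_2^{R'}$. The inequality extends to $H_1\times H_2$, so $H_1\cap H_2=\{0\}$.

For $z\in Z$, Lemma 1 solves $\varphi_1(w_1,w_2)=t_kz$ with $\|w_i\|=O(t_k)$. Hence $z\in H_1-H_2$.

(iii) Since $K_i$ is closed, it suffices to treat proximal normals. Let $a$ be the unique point of $H_i$ nearest to $y$, and suppose that $y-a\notin K_i$. Then there is $s>\|y-a\|$ such that
$$y-a'\notin K_i\qquad\text{whenever }a'\in H_i\text{ and }\|y-a'\|<s.$$
Choose $\lambda>0$ and $w_k\in G_i$ with $\|w_k\|=O(t_k)$ and $\lim\|y-\lambda f_i(w_k)/t_k\|<s$.

Apply Ekeland's principle to $g_k(w):=\|t_ky/\lambda-f_i(w)\|$ on $G_i$. We obtain $w_k'$ that minimizes $g_k+c\|\cdot-w_k'\|$ and satisfies
$$g_k(w_k')+c\|w_k'-w_k\|\le g_k(w_k).$$
Thus $\|w_k'\|=O(t_k)$. Along a subsequence, $\lambda f_i(w_k')/t_k$ tends to some $a'\in H_i$ with $\|y-a'\|<s$. For large $k$ in this subsequence, $t_ky/\lambda-f_i(w_k')$ lies outside $K_i$. As in Lemma 1, inequality (3) for the direction of this vector contradicts the minimality of $w_k'$. □

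The next proposition is the only step that uses the bound on the dimension. It uses a shortest curve among polygonal obstacles, a device familiar from minimum-perimeter polygons [17].

**Proposition 2** (Existence of a convex branch) *Let $n\le3$ and $H_1,H_2\ne\{0\}$. After interchanging the indices if necessary, there is a closed pointed convex cone $C$ such that*

(i) *$C\cap H_2=\{0\}$;*

(ii) *$C$ contains a nonempty relatively open subset of $H_1\setminus\{0\}$;*

(iii) *$N(u;C)\subset K_1$ for all $u\in C\setminus\{0\}$.*

*Proof* Put $\alpha_i:=H_i\cap\mathbb S$. It suffices to find a nonempty set $\alpha$, open and closed in $\alpha_1$ and contained in an open hemisphere, whose convex conic hull $C$ misses $\alpha_2$.

Such a cone $C$ is closed and pointed, and it satisfies (i) and (ii). For (iii), write $u\neq 0$ as a positive combination of points of $\alpha$, and let $a$ be one of them. Any $q\in N(u;C)$ is nonpositive on $C$ and vanishes at $a$. Since $H_1$ is contained in $C$ near $a$, we get $q\in N(a;H_1)\subset K_1$.

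For $n=1$, take $\alpha=\alpha_1$. For $n=2$, cover $\alpha_1\cup\alpha_2$ by finitely many disjoint closed arcs, each meeting exactly one of the two sets. There are at least two arcs, so one has length less than $\pi$, and it provides $\alpha$. From now on $n=3$, and distances on $\mathbb S$ are spherical.

*Step 1: Polygonal obstacles.* Fix $\varepsilon>0$ with $2\varepsilon<\min\{c,\operatorname{dist}(\alpha_1,\alpha_2)\}$, and let $0<\eta<\varepsilon/3$. Choose a finite $\eta$-net in $\alpha_i$. Around each net point $a$, choose a convex spherical polygon $\Pi_a$ that contains the cap of radius $\varepsilon-\eta$ about $a$ and lies in the cap of radius $\varepsilon$. Take these polygons in general position, and let $O_i$ be their union over the net in $\alpha_i$.

Then $O_1$ and $O_2$ are disjoint compact surfaces with polygonal boundary. We have $\alpha_i\subset\operatorname{int}O_i$, and $\partial O_i$ is at distance at least $\varepsilon-2\eta$ from $\alpha_i$.

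We claim that, for small $\eta$, there are no $x\in\partial O_1$, $y\in\partial O_2$ and $q\in\mathbb S$ such that

$$q\perp x,\quad q\perp y,\quad \langle q,\cdot\rangle\le0\text{ on }O_1\text{ near }x,\quad\langle q,\cdot\rangle\ge0\text{ on }O_2\text{ near }y.\tag{6}$$

Suppose that (6) holds, and take $a$ with $x\in\Pi_a$. By convexity, $\langle q,\cdot\rangle\le0$ on all of $\Pi_a$. Hence $\langle q,a\rangle\le-\sin(\varepsilon-\eta)$, while $\langle x,a\rangle\ge\cos\varepsilon$.

If this occurs along a sequence $\eta\downarrow0$, pass to limits and keep the notation. Since $x,q$ are orthonormal and $\|a\|=1$, we get
$$a=x\cos\varepsilon-q\sin\varepsilon\in\alpha_1,\qquad\operatorname{dist}(x,\alpha_1)=\varepsilon.$$
Thus $a\cos\varepsilon$ is a point of $H_1$ nearest to $x$. Dividing the normal vector $x-a\cos\varepsilon$ by $\sin\varepsilon$ gives
$$x\sin\varepsilon+q\cos\varepsilon\in K_1.$$
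In the same way, $y\sin\varepsilon-q\cos\varepsilon\in K_2$. The sum of these two unit vectors has norm at most $2\varepsilon<c$, contrary to (4). This proves the claim, and we fix such an $\eta$.

*Step 2: A shortest separating cycle.* Let $M:=\mathbb S\setminus\operatorname{int}(O_1\cup O_2)$. Each point of $M$ has a neighborhood in $M$ that is a small disc or a sector centered at that point.

Consider finite families of closed rectifiable curves in $M$ whose sum is homologous to $\partial O_1$ in $M$, with coefficients modulo $2$. One such family $\Gamma$ has least total length. Indeed, null-homologous curves can be discarded, and the lengths of the others have a positive lower bound. A minimizing sequence therefore has a bounded number of curves, and the Arzelà–Ascoli theorem applies. Uniformly close curves in $M$ are homotopic, so the limit lies in the required class.

The curves of $\Gamma$ are locally shortest in $M$. They are therefore broken geodesics with finitely many corners. Each corner is at a vertex of some $O_i$, and near this vertex $O_i$ lies in the angle smaller than $\pi$ formed by the curve.

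No point is visited twice by $\Gamma$. At such a point, at least four half-edges would lie in a disc or sector of $M$. Two of them would form an angle smaller than $\pi$ within $M$. Replacing short initial pieces of these two by their chord, or cancelling them if they coincide, would give a shorter cycle in the same class modulo $2$. This cycle again decomposes into closed curves, contradicting minimality.

Thus $\Gamma$ consists of disjoint simple closed polygons. By the choice of its homology class, it is the boundary of a region $E\subset\mathbb S$ that contains $\operatorname{int}O_1$ and misses $\operatorname{int}O_2$. Each curve has $E$ on exactly one side. At a corner on $O_1$, the angle of $E$ is smaller than $\pi$. At a corner on $O_2$, the angle of its complement is smaller than $\pi$.

*Step 3: An innermost curve.* Suppose that a curve has corners of both kinds. Then it has consecutive corners $x\in\partial O_1$ and $y\in\partial O_2$, joined by an arc of a great circle. The unit normal $q$ to the plane of this circle, directed out of $E$ along the arc, satisfies (6). This is impossible.

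Hence each curve of $\Gamma$ bounds a closed disc all of whose angles are at most $\pi$. Such a spherical polygon is convex and lies in a closed hemisphere.

Among these convex discs, choose one, $\Delta$, that is minimal under inclusion. No other curve lies inside $\Delta$, since the convex disc bounded by that curve would be contained in $\Delta$. So $\operatorname{int}\Delta$ is contained in $E$ or disjoint from it. After interchanging the indices, it misses $\operatorname{int}O_2$. As $\Gamma$ misses $\alpha_1\cup\alpha_2$, we have $\Delta\cap\alpha_2=\emptyset$.

The disc $\Delta$ is not contained in $M$, because otherwise its boundary could be discarded from $\Gamma$. It therefore meets the interior of some $\Pi_a\subset O_1$. This interior is connected and misses $\Gamma$, so $a\in\Delta$. The set $\alpha:=\alpha_1\cap\Delta=\alpha_1\cap\operatorname{int}\Delta$ has all the required properties. □

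We now return to the original sets. Fix $0<\rho\le\min\{\delta,\delta_1\}$ and put $A_i:=\operatorname{cl}f_i(G_i\cap\rho\mathbb B)$. By (5),

$$\|a-b\|\ge c(\|a\|+\|b\|)\qquad\text{for }a\in A_1,\ b\in A_2.\tag{7}$$

**Proposition 3** (Two sides) *Let $n\le3$. Either the origin is interior to one of $A_1,A_2$ and isolated in the other, or the following holds after interchanging the indices if necessary.*

*There are arbitrarily small open balls $U$ about the origin for which one can find disjoint open sets $V,V'\subset U\setminus\{0\}$ and a path in $A_1\cap U$ from $V$ to $V'$, with*
$$(A_1\cap U)\setminus\{0\}\subset V\cup V'.$$
*If $X_2=\{0\}$ in this numbering, one can take $V\cup V'=U\setminus A_2$.*

*Proof* If $H_1=\{0\}$, then $K_1=Z$ by Proposition 1(iii), so $K_2=\{0\}$. Lemma 1 applied to $f_2$ gives $0\in\operatorname{int}A_2$, and (7) shows that $0$ is isolated in $A_1$. The case $H_2=\{0\}$ is symmetric. Otherwise, take the numbering and the cone $C$ from Proposition 2. Below, $k$ is large.

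*Step 1: Two points and a path.* By Proposition 2(ii), there are $R_0\in\mathbb N$ and $e\in C\cap T_1^{R_0}$ with $e\ne0$. Choose $w_k\in G_1\cap R_0t_k\mathbb B$ such that $a_k:=f_1(w_k)$ satisfies $a_k/t_k\to e$.

Lemma 1 applied to $\varphi_1$ gives $w_k'\in G_1$ and $w_k''\in G_2$, of norm at most $R_0t_k/c$, such that $a_k':=f_1(w_k')$ satisfies

$$a_k'+t_ke=f_2(w_k'').\tag{8}$$

We have $a_k\neq 0$ because $e\ne0$, and $a_k'\ne0$ because $e\notin H_2$.

Let $w\in G_1$ be small and put $z:=f_1(w)$. Starting at $(w,0)$, apply Lemma 1 to $\varphi_1$ successively with the targets $(1-j/m)z$, $j=1,\dots,m$. Each step has length at most $\|z\|/(cm)$. By (I), the value of $f_1$ at the last point is zero.

Join the successive values of $f_1$ by segments and let $m\to\infty$. The Arzelà–Ascoli theorem gives a path in $A_1$ from $z$ to $0$ of length at most $\|z\|/c$. Consequently, $a_k$ and $a_k'$ are joined by a path in $A_1\cap U_k$, where $U_k$ is the open ball of radius $rt_k$ about the origin and $r:=2R_0/c^2$.

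*Step 2: A function that distinguishes the two points.* Define
$$\mu(v):=\inf\{\|w\|\mid w\in G_2,\ f_2(w)\in v+C\}\in[0,\infty].$$
Then

$$\mu(a_k')\le R_0t_k/c\qquad\text{and}\qquad\mu(a_k)/t_k\to\infty.\tag{9}$$

The first assertion follows from (8). If the second failed, a limit would give a point of $H_2\cap(e+C)$. This is impossible, since $e+C\subset C\setminus\{0\}$.

The map $(u,w)\mapsto f_2(w)-u$ on $C\times G_2$ is $c$-steep wherever $u\ne0$ and $\|w\|\le\delta$. For a unit vector $p\notin K_2$, use (3). For a unit vector $p\in K_2$, Proposition 2(iii) and (4) give $\operatorname{dist}(-p,N(u;C))>c$. By convexity, $C$ then has a feasible unit direction $h$ at $u$ with $\langle-p,h\rangle>c$.

If $w\in G_2\cap\rho\mathbb B$ and $u:=f_2(w)-v\in C$, then $\|u\|\ge\operatorname{dist}(v,A_2)$. For $v\in U_k$ we also have $\operatorname{dist}(v,A_2)\le\|v\|<\rho/2$. Lemma 1 therefore gives, for $v\in U_k$,

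$$\mu(v)<\rho/2\ \text{ and }\ \|v'-v\|<c\operatorname{dist}(v,A_2)\quad\Longrightarrow\quad\mu(v')\le\mu(v)+\|v'-v\|/c.\tag{10}$$

*Step 3: The sets $V,V'$ in general.* Put $\theta:=c^2/8$. Cover $U_k\setminus\{0\}$ by open balls with centers $y\neq 0$ and radii $\theta\|y\|$ so that the sum of the diameters is at most $\ell t_k$, with $\ell$ independent of $k$. Such a cover is obtained by rescaling a fixed finite cover of one spherical shell. Intersect the balls with $U_k$, and call the resulting sets that meet $A_1$ *cells*.

If $v,v'$ lie in the cell with center $y$, then (7) gives
$$c\operatorname{dist}(v,A_2)\ge c\big(c(1-\theta)-2\theta\big)\|y\|>2\theta\|y\|>\|v'-v\|.$$

Let $V'$ be the union of the cells that can be reached from a cell containing $a_k'$ by a finite chain of overlapping cells. Let $V$ be the union of the other cells. These sets are open and disjoint, and they cover $(A_1\cap U_k)\setminus\{0\}$.

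Applying (10) along a chain without repetitions gives $\mu\le(R_0+\ell)t_k/c$ on $V'$. The application is justified at each step because this bound is less than $\rho/2$. By (9), we have $a_k\in V$, while $a_k'\in V'$.

*Step 4: The case $X_2=\{0\}$.* Now $f_2$ is the inclusion, and the infimum defining $\mu$ is attained when finite. Since $C\cap H_2=\{0\}$, there is $\sigma\in(0,1)$ with $\|b-u\|\ge\sigma\|b\|$ for all $b\in H_2$ and $u\in C$. Put $R:=2r/\sigma$.

For large $k$, the function $\mu$ takes no value in $[Rt_k,2Rt_k]$ on $U_k$. Otherwise a limit would give $b\in H_2$ and $u\in C$ with $\|b\|\ge R$ and $\|b-u\|\le r$.

Redefine $V':=\{v\in U_k\setminus A_2\mid\mu(v)\le Rt_k\}$. This set is closed in $U_k\setminus A_2$, because $(G_2\cap Rt_k\mathbb B)-C$ is closed. It is open by (10) and the gap in the values of $\mu$. Let $V$ be its complement in $U_k\setminus A_2$. Then (7) and (9) give $a_k'\in V'$ and $a_k\in V$. □

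**Theorem 1** (Alternative at isolated common points) *Let $n\le3$, let $\Omega_1,\Omega_2\subset\mathbb R^n$ be closed, and let $\bar z$ be an isolated point of $\Omega_1\cap\Omega_2$. Then at least one of the following holds.*

(i) *$N(\bar z;\Omega_1)\cap(-N(\bar z;\Omega_2))\ne\{0\}$.*

(ii) *The point $\bar z$ is interior to one of the sets.*

(iii) *For some $i\ne j$, there are arbitrarily small open balls $U$ about $\bar z$ such that $\Omega_i\cap U$ contains a path joining two different components of $U\setminus\Omega_j$.*

*Proof* Translate $\bar z$ to the origin, and take $X_i=\{0\}$ and $G_i=\Omega_i$. Condition (I) holds. If (i) fails, then (T) holds too, and Proposition 3 gives (ii) or (iii). □

**Corollary 1** (Extremal principle for continuous deformations) *In the setting of Theorem 1, let $W$ be a neighborhood of $\bar z$. Suppose that continuous maps $g_{i,k}:\Omega_i\cap W\to\mathbb R^n$ converge uniformly to the identity as $k\to\infty$, and that*
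$$g_{1,k}(\Omega_1\cap W)\cap g_{2,k}(\Omega_2\cap W)=\emptyset\qquad\text{for all }k.$$
*Then $N(\bar z;\Omega_1)\cap(-N(\bar z;\Omega_2))\ne\{0\}$.*

*Proof* Lemma 2 excludes alternatives (ii) and (iii). □

The mappings $S_i(1/k):=g_{i,k}(\Omega_i\cap W)$, $S_i(0):=\Omega_i\cap W$, form an extremal system of multifunctions in the sense of [15]. In Corollary 1, the ordinary normal cones replace the outer limits of normals to the moving sets used in [2, 15].

## 4 Necessary Conditions in Constrained Nondomination Problems

We use two topological properties of the set $L$.

**Definition 2** (Continuous asymptotic closedness and simple points) Let $\Xi\subset Z$ be closed and let $\bar z\in\Xi$.

(i) The set $\Xi$ is *continuously asymptotically closed* at $\bar z$ if there are a neighborhood $W$ of $\bar z$ and continuous maps $h_k:\Xi\cap W\to\Xi\setminus\{\bar z\}$ converging uniformly to the identity.

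(ii) The point $\bar z$ is a *simple point* of $\Xi$ if it is neither isolated nor interior and, for every sufficiently small open ball $U$ about $\bar z$, each of the sets $(U\cap\Xi)\setminus\{\bar z\}$ and $U\setminus\Xi$ has at most one component with $\bar z$ in its closure.

Asymptotic closedness gives (i) with $h_k(z)=z+b_k$. Property (i) is a local form of the notion of a labile point [6]. The name in (ii) is borrowed from digital topology.

**Theorem 2** (Necessary nondomination condition for up to three objectives) *Let $n\le3$, and let $(\bar x,\bar z)$ be a nondominated solution of (P) satisfying (Q). Assume that either*

(a) *$L$ is continuously asymptotically closed at $\bar z$, or*

(b) *$\bar z$ is a simple point of $L$.*

*Then (1) holds for some $w^*$. Under (FP), this $w^*$ also satisfies (2).*

*Proof* Translate $(\bar x,\bar z)$ to the origin. Consider $G_1:=\operatorname{gph}F\cap(\Omega\times Z)$ and $G_2:=L\subset Z$. Nondomination gives (I).

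If (T) fails, there is $w^*\neq 0$ with $(0,-w^*)\in N(0;G_1)$ and $w^*\in N(0;L)$. The conclusions then follow from (F2) and (F3). Suppose that (T) holds. Proposition 3 leaves three cases.

*Case 1: The origin is isolated in $L$ or interior to $L$.* This contradicts (b) by definition. Under (a), the points $h_k(0)$ show that the origin is not isolated, and Lemma 2(ii) shows that it is not interior.

*Case 2: A path $\gamma$ in $L\cap U$ joins $V$ to $V'$, and these sets cover $(L\cap U)\setminus\{0\}$.* The path must visit the origin. Its parts before the first visit and after the last visit lie in different components of $(L\cap U)\setminus\{0\}$. Both have the origin in their closure, contrary to (b). Under (a), the path $h_k\circ\gamma$ joins $V$ to $V'$ within $(L\cap U)\setminus\{0\}$ for large $k$, which is impossible.

*Case 3: A path $\gamma$ in $A_1\cap U$ joins $V$ to $V'$, and $V\cup V'=U\setminus L$.* By (7), the path meets $L$ only at the origin. Its initial and final parts lie in different components of $U\setminus L$, both with the origin in their closure. This contradicts (b). Under (a), Lemma 2(i) shows that $\gamma$ meets the image of $h_k$ for large $k$. This is impossible, since the image lies in $L\setminus\{0\}$.

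All three cases are excluded, so (T) fails. □

**Remark 1** (Comparison with [2])

(a) For a constant structure $\mathbf D\equiv\Theta$, asymptotic closedness of $\operatorname{gph}\mathbf D$ implies that of $L=\bar z-\Theta$. For such structures and $n\le3$, Theorem 2 contains [2, Theorem 1]. We do not claim this in general: the assumption in [2] concerns the whole graph, and infinite-dimensional image spaces are allowed there.

(b) Example 1 of [2] takes $\mathbf D(z)=\mathbb R_+$ for $z>0$, $\mathbf D(0)=\mathbb R$, and $\mathbf D(z)=\mathbb R_-$ for $z<0$. The rule holds there for the cost $x^3$, although asymptotic closedness fails. Here $L=\{0\}$, and $\mathbf P^{-1}(y)$ is the segment between $0$ and $y$, so (FP) holds. For the cost $F(x)=x$, the origin is still nondominated but (1) fails. Thus no choice of extremal system gives the rule for this structure and all costs.

For cone-valued structures, it suffices to examine $\mathbf D(\bar z)$. We call a cone $\Theta$ a *tree of convex cones* if it is a finite union of nonzero closed pointed convex cones $\Theta_j$, and the graph joining $j\neq l$ whenever $\Theta_j\cap\Theta_l\ne\{0\}$ is a tree.

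**Theorem 3** (Cone-valued ordering structures) *Let $(\bar x,\bar z)$ be a nondominated solution of (P) satisfying (Q) and (FP). Assume that every $\mathbf D(z)$ is a cone, and that $\operatorname{dist}(d,\mathbf D(z))\to0$ as $z\to\bar z$ for each $d\in\Theta:=\mathbf D(\bar z)$. Then some $w^*$ satisfies (1) and (2) in each of the following cases:*

(a) *$n\le3$, and both $\Theta\setminus\{0\}$ and $Z\setminus\Theta$ are nonempty and connected;*

(b) *$n$ is arbitrary, and $\Theta$ is a tree of convex cones.*

*Proof* Take $G_1,G_2$ as in the proof of Theorem 2. It again suffices to show that (T) leads to a contradiction.

We first show that $H_2=-\Theta$. If $z_k\in L$ and $z_k/t_k\to-d$, then $-z_k/t_k\in\mathbf D(z_k)$, and closedness of the graph gives $d\in\Theta$. Conversely, for $d\in\Theta$, fact (F3) gives
$$\operatorname{dist}(-td,L)\le\kappa t\operatorname{dist}(d,\mathbf D(-td))=o(t)\qquad\text{as }t\downarrow0.$$

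In case (a), the origin is a simple point of $H_2$. Apply Theorem 2 with $X=\Omega=\{0\}$, $F(0)=H_1$ and the constant structure $\Theta$. It gives opposite nonzero normals to $H_1$ and $H_2$, contrary to Proposition 1(iii).

In case (b), put $\Xi_j:=-\Theta_j$ and choose a root of the tree. Let $C_j$ be the sum of the cones $\Xi_l$ over the subtree rooted at $j$. Call a convex cone *free* if it is closed and pointed and meets $H_1$ only at the origin. Each $\Xi_j$ is free.

We prove by induction from the leaves that each $C_j$ is free. Adding one child at a time, it suffices to prove the following claim: if $j$ is a child of $i$, the cone $C_j$ is free, and $C\supset\Xi_i$ is a free cone, then $C+C_j$ is free.

Put $\Phi:=\Xi_i\cap\Xi_j$. We first check that

$$N(u;C_j)\subset K_2\qquad\text{for }u\in C_j\setminus\Phi.\tag{11}$$

Write $u=\sum u_l$ with $u_l\in\Xi_l$, and choose $l$ with $u_l\notin\Phi$. The only edge leaving the subtree joins $j$ to $i$. Hence every piece of $H_2$ containing $u_l$ belongs to the subtree, and $H_2$ is contained in $C_j$ near $u_l$. A vector in $N(u;C_j)$ is nonpositive on $C_j$ and vanishes at $u_l$. It therefore lies in $N(u_l;H_2)\subset K_2$.

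Now consider
$$Y:=\{v\in C\setminus\{0\}\mid(v+C_j)\cap H_1=\emptyset\}.$$
This set contains $\Phi\setminus\{0\}$. It is open in $C\setminus\{0\}$, because $H_1\cap C_j=\{0\}$ implies that $H_1-C_j$ is closed.

It is also closed in $C\setminus\{0\}$. Suppose that $v\in C\setminus\{0\}$ is a limit of points of $Y$ and that $v+u\in H_1$ with $u\in C_j$. Since $C$ is free and contains $\Phi$, we have $u\notin\Phi$. By (F1), the sets $H_1$ and $v+C_j$ have opposite nonzero normals at $v+u$. This contradicts (11) and Proposition 1(iii).

The set $C\setminus\{0\}$ is connected, so $Y=C\setminus\{0\}$. As $0\in H_1$, this gives $C\cap(-C_j)=\{0\}$. Hence $C+C_j$ is closed and pointed, and it meets $H_1$ only at the origin. The claim is proved.

At the root we obtain a free cone $C_0\supset H_2$. For $e\in C_0\setminus\{0\}$, we have $(e+H_2)\cap H_1=\emptyset$. This contradicts $H_1-H_2=Z$. □

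**Example 1** Let $\Theta\subset\mathbb R^3_+$ be the cone over the polygonal path with successive vertices $(1,0,0)$, $(0,1,0)$, $(0,0,1)$, $(1,1,1)$. If $\Theta+b\subset\Theta$, then $b$ is parallel to each of the three faces, as one sees by translating distant points in their relative interiors. Hence $b=0$, and $\mathbf D\equiv\Theta$ does not satisfy the asymptotic closedness assumption of [2]. Both parts of Theorem 3 apply to it.

We finally show that Theorem 2(a) and Corollary 1 do not extend to dimension four. The construction uses a Lipschitz variant of the classical rotating circle with a gap, which has no continuous selection [1, Chapter 1]. It is close in spirit to Bressan's example [7].

**Theorem 4** (Sharpness) *In each of the following cases, there are a closed constant ordering structure $\mathbf D\equiv\Theta$ and an unconstrained problem (P) with linear cost, having a nondominated solution at which (Q) and (FP) hold but (1) fails:*

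(a) *$n\ge4$, and $L$ is continuously asymptotically closed at $\bar z$;*

(b) *$n\ge5$, and $\Theta$ is a cone with a compact contractible base.*

*Proof* Let $\Psi:\mathbb R^m\rightrightarrows\mathbb R^{n-m}$ have nonempty compact values, be Lipschitz in the Hausdorff distance, and satisfy $\Psi(0)=\{0\}$. Put
$$\Theta:=-\operatorname{gph}\Psi,\qquad X=\Omega:=\mathbb R^{n-m},\qquad F(x):=(0,x).$$
The origin is a nondominated solution with $L=\operatorname{gph}\Psi$, and (Q) and (FP) hold. Rule (1) would give $u^*\ne0$ with $(u^*,0)\in N(0;\operatorname{gph}\Psi)$. This is impossible for a Lipschitz multifunction [14, Theorem 1.44].

It remains to choose $\Psi$. We take its values in $\mathbb R^2=\mathbb C$. Larger $n$ are obtained by appending zero coordinates to the values.

Define $\Lambda:\mathbb C\rightrightarrows\mathbb C$ by
$$\Lambda(u):=\begin{cases}\{y\mid |y|=1\},&|u|\le1,\\ \{e^{\mathrm i\tau}u/|u|\ \mid\ |\tau|\le\pi(2-|u|)\},&1\le|u|\le2,\\ \{(3-|u|)u/|u|\},&2\le|u|\le3,\\ \{0\},&|u|\ge3.\end{cases}$$
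The formulas agree where their domains meet, and each is Lipschitz. Hence $\Lambda$ is Lipschitz.

(a) Take $m=2$, $u_k:=4^{-k}$ and $r_k:=u_k/10$. The discs $|u-u_k|\le3r_k$ are pairwise disjoint and miss the origin. Put $\Psi(u):=r_k\Lambda((u-u_k)/r_k)$ on the $k$th disc, and $\Psi(u):=\{0\}$ elsewhere. Then $\Psi$ is Lipschitz.

Define a map from $L$ to the unit circle by
$$\omega_k(u,y):=\begin{cases}y/r_k,&|u-u_k|\le2r_k,\\ (u-u_k)/|u-u_k|,&|u-u_k|\ge2r_k.\end{cases}$$
It is continuous, because $\Lambda(u)=\{u/2\}$ when $|u|=2$. The circle $|u-u_k|=\tfrac32u_k$ misses the origin and all the discs. Hence
$$h_k(u,y):=\begin{cases}\big(u_k+\tfrac32u_k\,\omega_k(u,y),\,0\big),&|u-u_k|\le\tfrac32u_k,\\ (u,y),&\text{otherwise}\end{cases}$$
is a continuous map of $L$ into $L\setminus\{0\}$. It moves each point by at most $4u_k$. Thus $L$ is continuously asymptotically closed at the origin.

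(b) Take $m=3$, and embed the disc $|u|\le4$ smoothly in the unit sphere of $\mathbb R^3$. Transfer $\Lambda$ to the image and extend it by $\{0\}$, obtaining a Lipschitz multifunction $\tilde\Lambda$ on the sphere. Put
$$\Psi(s\xi):=s(\tilde\Lambda(\xi)+2)\qquad\text{for }s\ge0,\ \|\xi\|=1.$$
Then $\Psi$ is Lipschitz, and its graph is a closed cone on which $\operatorname{Re}y>0$ away from the origin. The base $\operatorname{Re}y=1$ of this cone is homeomorphic to $\operatorname{gph}\tilde\Lambda$.

The part of $\operatorname{gph}\Lambda$ over $|u|\le2$ equals
$$\{(\zeta y,y)\mid |y|=1,\ \zeta\in S\},\qquad S:=\{se^{\mathrm i\tau}\mid|\tau|\le\pi,\ 0\le s\le2-|\tau|/\pi\}.$$
The set $S$ is a closed topological disc, so it strongly deformation retracts to its point $\zeta=2$. This retracts the displayed set onto the circle $\{(2y,y)\mid |y|=1\}$, along which it is attached to the rest of the graph.

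Consequently, $\operatorname{gph}\tilde\Lambda$ deformation retracts onto the graph of a continuous function over a sphere with an open disc removed. The latter graph is a closed disc, so the base is contractible. □

One case remains open. For constant ordering cones with a compact contractible base, the rule holds under (Q) for $n\le3$ by Theorem 3(a), since a compact contractible set does not separate the circle or the two-sphere. It can fail for $n\ge5$ by Theorem 4(b). We do not know whether it always holds for such cones when $n=4$.
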